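\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\conv}{conv}

\title[Completeness of the closure property]{On the completeness of the closure property for hypercontractivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The closure property of Ornstein--Uhlenbeck supersolutions found by Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki is a commutation inequality for the means $f\mapsto (e^{sL}f^p)^{1/p}$. We ask whether, together with Jensen's inequality and a passage to the limit, it accounts for every pointwise inequality between finite compositions of such means. We prove that it accounts for all those with a given larger side if and only if the exponents on that side are nonnegative and nondecreasing from the outermost to the innermost. In every other case there are further inequalities, valid in all dimensions with constant one. For positive exponents we locate where they occur, apart from finitely many points, by means of a planar convex hull.
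\end{abstract}
\maketitle

\section{Introduction}

Let $\gamma$ be the standard gaussian measure on $\R^d$, let $L=\Delta-x\cdot\nabla$, and write
\[
P_sf(x)=e^{sL}f(x)=\int_{\R^d} f(e^{-s}x+(1-e^{-2s})^{1/2}y)\dd\gamma(y),\qquad 0<s\le\infty.
\]
We shall study the means
\[
N_p^sf=(P_s[f^p])^{1/p}\quad(p\in\R\setminus\{0\}),\qquad N_0^sf=\exp P_s[\log f].
\]
Thus $N_p^\infty f=\|f\|_{L^p(\gamma)}$. Throughout, $f=e^\phi$ with $\phi\in C_b^\infty(\R^d)$, that is, $\phi$ and all its derivatives are bounded.

Suppose $1<p<q<\infty$ and $q-1=e^{2s}(p-1)$. Aoki, Bennett, Bez, Machihara, Matsuura and Shiraki \cite{ABBMMS} proved that, under mild growth conditions, the map $u\mapsto (P_s[u^{1/p}])^q$ preserves positive supersolutions of $\partial_tu=Lu$. A supersolution lies above the solution with the same data, so the integrated form of this closure property is $N_q^tN_1^sf\le N_1^sN_p^tf$. Replacing $f$ by a power, and including the reverse closure properties of \cite[Section 4]{ABBMMS}, one is led to the family
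\begin{equation}\label{e:closure}
N_q^tN_a^sf\le N_a^sN_p^tf\qquad\text{if } q-a=e^{2s}(p-a)>0,
\end{equation}
with the opposite inequality if $q-a=e^{2s}(p-a)<0$. Here $a\in\R$ and $s,t$ are finite. Nelson's inequality \cite{Nelson} is the limit $t\to\infty$ of the case $a=1$.

Since \eqref{e:closure} is pointwise, it can be applied repeatedly at any position inside a composition of means. So can Jensen's inequality $N_p^sf\le N_q^sf$ for $p\le q$. Our question is whether this calculus is complete: \emph{does it yield every inequality between compositions of means?}

A \emph{word} is a composition $W=N_{p_1}^{s_1}\cdots N_{p_k}^{s_k}$ with real exponents, in which only $s_1$ may be infinite. Its \emph{length} is $\ell=s_1+\dots+s_k$. We write $W\le V$ if $Wf\le Vf$ pointwise for all $f$ and all $d$. As $W[e^{\varepsilon\phi}]=1+\varepsilon P_\ell\phi+O(\varepsilon^2)$, only words of equal length can be compared. Set
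\begin{equation}\label{e:times}
\tau_j=\frac{e^{-2(s_{j+1}+\dots+s_k)}-e^{-2\ell}}{1-e^{-2\ell}},\qquad\text{so that}\quad 0=\tau_0<\tau_1<\dots<\tau_k=1.
\end{equation}
The \emph{profile} of $W$ is the step function $m_W$ equal to $p_j$ on $[\tau_{j-1},\tau_j)$, and its \emph{tail} is $M_W(\tau)=\int_\tau^1m_W$. The inequalities $W\le V$ which follow from \eqref{e:closure} and Jensen's inequality by iteration and a passage to the limit are exactly those for which
\begin{equation}\label{e:tail}
M_W(\tau)\le M_V(\tau)\qquad\text{for all }\tau\in[0,1].
\end{equation}
This is made precise in Proposition \ref{p:generate}. Completeness therefore means that \eqref{e:tail} is necessary, and our main theorem determines when it is.

\begin{theorem}\label{t:main}
Let $V=N_{q_1}^{s_1}\cdots N_{q_k}^{s_k}$ be a word.
\begin{enumerate}
\item[(i)] If $0\le q_1\le\dots\le q_k$, then a word $W$ of the same length satisfies $W\le V$ if and only if \eqref{e:tail} holds. The inequality in dimension one already implies \eqref{e:tail}.
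\item[(ii)] For every other $V$ there is a word $W\le V$ for which \eqref{e:tail} fails.
\end{enumerate}
\end{theorem}

Taking $V=N_q^\infty$ gives the exact range of an iterated hypercontractivity inequality. Nelson's theorem, including the sharpness of his time, corresponds to $k=2$ and $p_2=1$.

\begin{corollary}\label{c:norm}
Let $q\ge0$, $p_1,\dots,p_k\in\R$ and $s_2,\dots,s_k\in(0,\infty)$, and define $\tau_j$ by \eqref{e:times} with $s_1=\infty$. Then
\[
\|N_{p_2}^{s_2}\cdots N_{p_k}^{s_k}f\|_{L^{p_1}(\gamma)}\le\|f\|_{L^q(\gamma)}
\]
for all $f$ if and only if $\sum_{j=i}^k(p_j-q)(\tau_j-\tau_{j-1})\le0$ for $i=1,\dots,k$.
\end{corollary}

The inequalities in part (ii) of the theorem can be quite simple. We shall see in Section \ref{section:further} that
\begin{equation}\label{e:example}
\|P_sf\|_{L^{7/2}(\gamma)}^2\le\|P_{2s}[f^2]\|_{L^{14}(\gamma)}
\end{equation}
for every $s>0$, although the closure property yields this only when $e^{2s}\ge3/2$.

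For positive exponents we can also say at which $\tau$ condition \eqref{e:tail} may fail. Associate with such a word the planar region
\[
S_W=\{(x,y):|x|\le1,\ y^2\le M_W(x^2)\}.
\]
Its boundary consists of arcs of ellipses $p_jx^2+y^2=\mathrm{const}$, and it is convex exactly when the exponents are nondecreasing. Condition \eqref{e:tail} reads $S_W\subseteq S_V$.

\begin{theorem}\label{t:hull}
Let $V$ be a word with positive exponents.
\begin{enumerate}
\item[(i)] If $W$ has positive exponents and $W\le V$, then $S_W\subseteq\conv S_V$.
\item[(ii)] Suppose $m_V$ is continuous at $\tau\in(0,1)$. There is a word $W\le V$ with positive exponents and $M_W(\tau)>M_V(\tau)$ if and only if $(\sqrt\tau,\sqrt{M_V(\tau)})$ lies in the interior of $\conv S_V$.
\end{enumerate}
\end{theorem}

The use of closure properties to generate inequalities comes from Bennett and Bez \cite{BB}. Apart from \cite{ABBMMS}, the closest earlier result on words that we know is the local hypercontractivity of Bakry, Bolley and Gentil \cite[Theorem 3.1]{BBG}, which compares $N_q^sN_1^{t-s}$ with $N_p^t$. Those inequalities also satisfy \eqref{e:tail}.

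After a change of variables, a word becomes the Parisi recursion of spin glass theory, with an arbitrary terminal condition and an order parameter that need not be monotone. The control representation and derivative formula in Section \ref{section:prep} are standard in that subject; see \cite{Panchenko,AC}, and \cite{EMS} for non-monotone order parameters. The sufficiency of \eqref{e:tail} follows at once from that formula, and we do not claim it as new. To our knowledge the converse question has not been considered. Our contribution is the necessity in Theorem \ref{t:main}(i), together with Theorem \ref{t:main}(ii) and Theorem \ref{t:hull}.

Section \ref{section:variational} identifies what the closure property generates and constructs the inequalities that it misses. Section \ref{section:proofs} supplies the test functions and completes the proofs. Section \ref{section:further} contains the proof of \eqref{e:example} and describes what remains open.

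\section{The variational argument}\label{section:variational}

\subsection{Some preparation}\label{section:prep}
Let $B$ be a standard Brownian motion in $\R^d$. Let $m$ be a step function on $[0,1]$, equal to $p_j$ on $[\tau_{j-1},\tau_j)$, with tail $M$. Given $\phi$, put $\Phi(1,\cdot)=\phi$ and
\begin{equation}\label{e:recursion}
\Phi(t,x)=\frac1{p_j}\log\E\exp\big(p_j\Phi(\tau_j,x+B_{\tau_j}-B_t)\big),\qquad\tau_{j-1}\le t<\tau_j,
\end{equation}
read as a plain expectation if $p_j=0$. We write $\N_m(\phi)=\Phi(0,0)$. Composing the formulae for $P_{s_1},\dots,P_{s_k}$ gives
\[
\log W[e^\phi](x)=\N_{m_W}\big(\phi(e^{-\ell}x+(1-e^{-2\ell})^{1/2}\,\cdot\,)\big).
\]
Hence $W\le V$ is equivalent to $\N_{m_W}\le\N_{m_V}$, by which we mean the inequality for all $\phi\in C_b^\infty(\R^d)$ and all $d$. The same equivalence holds in each fixed dimension. Every step function is the profile of a word of any prescribed length, so we may work with step functions alone.

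The recursion preserves order and satisfies $\N_{-m}(-\phi)=-\N_m(\phi)$. It can also be \emph{localised}. Suppose $m$ and $n$ agree outside $[t_0,t_1)$, and let $\hat m,\hat n$ be their restrictions to that interval, affinely reparametrised by $[0,1)$. Then
\begin{equation}\label{e:local}
\N_{\hat m}\le\N_{\hat n}\quad\Longrightarrow\quad\N_m\le\N_n,
\end{equation}
because $\Phi(t_0,x)=\N_{\hat m}(\Phi(t_1,x+\sqrt{t_1-t_0}\,\cdot\,))$. At corresponding points, the difference of the tails of $m$ and $n$ is $t_1-t_0$ times that for $\hat m$ and $\hat n$.

For $\phi\in C_b^\infty$, the spatial derivatives of $\Phi$ are bounded and continuous, and away from the times $\tau_j$ we have
\begin{equation}\label{e:pde}
\partial_t\Phi+\tfrac12\Delta\Phi+\tfrac12m|\nabla\Phi|^2=0.
\end{equation}
Define $X$, $v$ and $g$ by
\[
X_0=0,\qquad \mathrm{d}X_t=m(t)v_t\dd t+\mathrm{d}B_t,\qquad v_t=\nabla\Phi(t,X_t),\qquad g(t)=\E|v_t|^2.
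\]
Differentiating \eqref{e:pde} and applying It\^o's formula gives $\mathrm{d}v_t=\nabla^2\Phi(t,X_t)\dd B_t$. So $v$ is a martingale and $g$ is continuously differentiable, with
\begin{equation}\label{e:gprime}
g'(t)=\E|\nabla^2\Phi(t,X_t)|^2\ge0,
\end{equation}
where matrices carry the Hilbert--Schmidt norm.

Suppose $m>0$, and let $Y_r=x$ and $\mathrm{d}Y_u=\alpha_u\dd u+\mathrm{d}B_u$ with $\alpha$ bounded and progressively measurable. By \eqref{e:pde}, the drift of $\Phi(u,Y_u)$ is $\alpha\cdot\nabla\Phi-\frac m2|\nabla\Phi|^2\le|\alpha|^2/(2m)$. Therefore
\begin{equation}\label{e:control}
\Phi(r,x)\ge\E\Big[\Phi(t,Y_t)-\int_r^t\frac{|\alpha_u|^2}{2m(u)}\dd u\Big],\qquad r\le t\le1,
\end{equation}
with equality when $(r,x)=(0,0)$ and $Y=X$. We call the expectation of the integral the \emph{cost} of $\alpha$.

\begin{lemma}\label{l:derivative}
Let $m$ and $\zeta$ be real step functions, let $\eta$ be the tail of $\zeta$, and let $\phi\in C_b^\infty$. Then
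\[
\frac{\mathrm{d}}{\mathrm{d}\theta}\Big|_{\theta=0}\N_{m+\theta\zeta}(\phi)=\frac12\Big(\eta(0)g(0)+\int_0^1\eta g'\Big).
\]
\end{lemma}

\begin{proof}
Let $\Phi^\theta$ correspond to $m+\theta\zeta$ and put $\Psi=\Phi^\theta-\Phi$. The recursion is smooth in its exponents, including at zero, so $\nabla\Psi=O(\theta)$ uniformly. By \eqref{e:pde},
\[
\partial_t\Psi+\tfrac12\Delta\Psi+m\nabla\Phi\cdot\nabla\Psi=-\tfrac12m|\nabla\Psi|^2-\tfrac12\theta\zeta|\nabla\Phi^\theta|^2.
\]
Since $\Psi(1,\cdot)=0$, It\^o's formula along $X$ gives $\Psi(0,0)=\frac\theta2\int_0^1\zeta g+O(\theta^2)$. Now integrate by parts.
\end{proof}

Apply the lemma along the segment joining $m_W$ to $m_V$. By \eqref{e:gprime} and the bound $g(1)\le\|\nabla\phi\|_\infty^2$, we obtain
\begin{equation}\label{e:compare}
\N_{m_W}(\phi)-\N_{m_V}(\phi)\le\tfrac12\|\nabla\phi\|_\infty^2\max_{[0,1]}\,(M_W-M_V).
\end{equation}
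In particular, for words of a fixed length, uniform convergence of the tails of $W_n$ to that of $W$ implies that $W_nf\to Wf$ uniformly.

\subsection{What the closure property generates}
Call a pair of words $(W,V)$ \emph{derivable} if one can pass from $W$ to $V$ in finitely many steps of the following kinds: replacing a subword by a larger one according to \eqref{e:closure}, its reverse form or Jensen's inequality; or using the identity $N_p^sN_p^t=N_p^{s+t}$.

\begin{proposition}\label{p:generate}
Two words $W,V$ of length $\ell$ satisfy \eqref{e:tail} if and only if there are derivable pairs $(W_n,V_n)$ of length $\ell$ whose tails converge uniformly to those of $W$ and $V$. In that case $W\le V$.
\end{proposition}

\begin{proof}
The last assertion follows from \eqref{e:compare}.

Jensen's inequality increases the profile, and hence the tail. On the interval that they occupy, both sides of \eqref{e:closure} have profile equal to $a$ plus a rectangle. By \eqref{e:times}, the relation $q-a=e^{2s}(p-a)$ says that the rectangles have equal area. The rectangle is at the left end of the interval for the smaller side and at the right end for the larger side, so the tail increases. The reverse form is the same with a negative rectangle. Thus derivable pairs and their limits satisfy \eqref{e:tail}. (With \eqref{e:compare}, this also verifies \eqref{e:closure} and its reverse for all real $a$.)

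Conversely, assume \eqref{e:tail}. Fix $a$ below all the exponents of $W$ and $V$, and let $\varepsilon>0$. For as many $j\ge1$ as possible, define $x_j,y_j\in(0,1)$ by
\[
\int_{x_j}^1(m_W-a)=j\varepsilon,\qquad\int_{y_j}^1(m_V-a)=j\varepsilon.
\]
Both sequences are finite and strictly decreasing. Whenever $x_j$ exists, so does $y_j$, and $x_j\le y_j$. Let $W_\varepsilon$ have profile $a$ plus one very thin rectangle of area $\varepsilon$ ending at each $x_j$. Use \eqref{e:closure} to move the first rectangle so that it ends at $y_1$, then the second so that it ends at $y_2$, and so on. If the rectangles are thin enough, none obstructs another. Use Jensen's inequality to insert rectangles at the remaining $y_j$, and call the result $V_\varepsilon$. The pair $(W_\varepsilon,V_\varepsilon)$ is derivable, and its tails are within $2\varepsilon$ of $M_W$ and $M_V$.
\end{proof}

\subsection{Beyond the closure property}
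Let $m$ be a positive step function with tail $M$ and associated region $S$. We call $\tau\in(0,1)$ \emph{hidden} if $m$ is continuous at $\tau$ and $(\sqrt\tau,\sqrt{M(\tau)})$ lies in the interior of $\conv S$.

\begin{proposition}\label{p:cross}
If $\tau$ is hidden, there is a step function $\zeta$ such that $m\pm\zeta>0$, $\int_\tau^1\zeta>0$ and
\[
\N_{m+\zeta}\le\N_m\le\N_{m-\zeta}.
\]
\end{proposition}

In view of Lemma \ref{l:derivative}, we need to show that the growth of $g$ cannot be concentrated near $\tau$, whatever $\phi$ and $d$ may be. If it were, the optimal drift would be nearly zero before time $\tau$ and nearly proportional to one random vector afterwards. We shall reach almost the same law at a smaller cost by switching the drift on at another time $\sigma$.

We first choose $\sigma$. Put $a=m(\tau)\sqrt\tau$ and $K(\sigma)=M(\tau)+a(\sqrt\tau-\sqrt\sigma)$. Since $\tau$ is hidden, the linear functional $ax+\sqrt{M(\tau)}\,y$ is not maximised over $S$ at $(\sqrt\tau,\sqrt{M(\tau)})$. Hence $K(\sigma)<\sqrt{M(\tau)M(\sigma)}$ for some $\sigma\in(0,1)$. If $K(\sigma)<0$, move $\sigma$ towards $\tau$ until $K(\sigma)=0$. In either case $K(\sigma)^2<M(\tau)M(\sigma)$.

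By continuity we may now fix $T<1$, larger than $\sigma$, $\tau$ and all jump points of $m$, such that
\begin{equation}\label{e:gain}
\frac{\kappa^2}{\mu_1}<\mu_0,\quad\text{where}\quad\mu_0=\int_\tau^Tm,\quad\mu_1=\int_\sigma^Tm,\quad\kappa=\mu_0+a(\sqrt\tau-\sqrt\sigma).
\end{equation}
For a step function, let $\|\cdot\|_{BV}$ denote the sum of its supremum norm and its total variation.

\begin{lemma}\label{l:spread}
For all sufficiently small $\delta>0$, depending only on $m,\tau,\sigma,T$, the following holds. Let $n$ be a step function which is constant on $[T,1)$ and satisfies $\|n-m\|_{BV}\le\delta$. Then, for every $d$ and every $\phi\in C_b^\infty(\R^d)$, the function $g$ associated with $n$ and $\phi$ satisfies
\[
g(\tau-\delta)+g(T)-g(\tau+\delta)\ge\delta^2g(T).
\]
\end{lemma}

\begin{proof}
Take $\delta\le\frac12\min\{1,\min m\}$ so small that $[\tau-\delta,\tau+2\delta]\subset(0,T)$ and $m$ is constant on this interval. In this proof $\Phi,X,v,g$ are associated with $n$, and all constants depend only on $m,\tau,\sigma,T$. Put $G=g(T)$ and suppose the conclusion fails. Then $G>0$ and
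\begin{equation}\label{e:step}
g(\tau-\delta)<\delta^2G,\qquad g(T)-g(\tau+\delta)<\delta^2G.
\end{equation}
We write $\approx$ between two random vectors whose $L^2$ distance is at most $C\sqrt{\delta G}$, and between two laws whose quadratic Wasserstein distance has such a bound.

By \eqref{e:step} there is $t\in(\tau+\delta,\tau+2\delta)$, not a jump point of $n$, with $g'(t)\le\delta G$. Set
\[
\xi=X_t/\sqrt t,\qquad F(x)=(\nabla\Phi)(t,\sqrt t\,x),
\]
so that $v_t=F(\xi)$. From \eqref{e:gprime} and \eqref{e:step} we have
\begin{equation}\label{e:small}
\E|F(\xi)|^2\le G,\qquad\E|\nabla F(\xi)|^2=tg'(t)\le\delta G,\qquad\int_0^tg\le4\delta G.
\end{equation}
For $0<r\le T$ and $k\in\R$, let $\nu(r,k)$ be the law of
\[
\sqrt r\,\xi+\sqrt{T-r}\,Z+kF(\xi),
\]
where $Z$ is a standard gaussian vector independent of $\xi$.

\medskip
\emph{Step 1: the optimal process.} For $t\le r\le T$ we have $\E|v_r-v_t|^2=g(r)-g(t)\le\delta^2G$. Also $\int_t^Tn=\mu_0+O(\delta)$. Since $X_T=X_t+(B_T-B_t)+\int_t^Tn(r)v_r\dd r$, it follows that
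\begin{equation}\label{e:lawX}
\operatorname{law}(X_T)\approx\nu(t,\mu_0).
\end{equation}
The cost up to time $T$ is $\frac12\int_0^Tng$, so equality in \eqref{e:control} gives
\begin{equation}\label{e:valueX}
\Phi(0,0)=\E\Phi(T,X_T)-\tfrac12\mu_0G+O(\delta G).
\end{equation}

\medskip
\emph{Step 2: the density of $\xi$.} Let $J_r$ denote the jump of $n$ at $r$. By Girsanov's theorem and \eqref{e:pde}, the law of $(X_r)_{r\le t}$ has density
\[
\exp\Big(\int_0^tn(r)\dd[\Phi(r,\omega_r)]\Big)=\exp\Big(n(t)\Phi(t,\omega_t)-n(0)\Phi(0,0)-\sum_{0<r<t}J_r\Phi(r,\omega_r)\Big)
\]
with respect to Wiener measure. Under Wiener measure conditioned on $\omega_t=\sqrt t\,x$, the path $\omega_r$ is $rx/\sqrt t$ plus a Brownian bridge whose law does not depend on $x$. Averaging over the bridge shows that $\xi$ has law $e^U\dd\gamma$ with $U\in C_b^\infty$. Differentiating in $x$ gives
\[
\nabla U(\xi)=\sqrt t\,n(t)F(\xi)-\sum_{0<r<t}J_r\frac r{\sqrt t}\,\E[v_r\mid\xi].
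\]
The jumps with $r\le\tau-\delta$ have bounded total size, and $\E|v_r|^2\le\delta^2G$ for these $r$. The other jumps in the sum have total size at most $\delta$, and $\E|v_r|^2\le G$ for them. As $\sqrt t\,n(t)=a+O(\delta)$, we conclude that
\begin{equation}\label{e:score}
\nabla U(\xi)\approx aF(\xi).
\end{equation}

\medskip
\emph{Step 3: exchanging noise for drift.} Let $(\xi_u)_{u\ge0}$ be the stationary solution of
\[
\mathrm{d}\xi_u=(\nabla U(\xi_u)-\xi_u)\dd u+\sqrt2\dd\widetilde B_u,
\]
where $\widetilde B$ is a Brownian motion independent of $\xi_0$. Each $\xi_u$ has the law of $\xi$. This process is reversible, with Dirichlet form $\int|\nabla\psi|^2e^U\dd\gamma$. Apply the spectral theorem and the inequality $1-e^{-y}\le y$ to each component of $F$. With \eqref{e:small}, this gives
\[
\E|F(\xi_u)-F(\xi_0)|^2\le2u\,\E|\nabla F(\xi)|^2\le2u\delta G.
\]
Hence, by \eqref{e:score}, we have $\nabla U(\xi_u)\approx aF(\xi_u)\approx aF(\xi_0)$ uniformly for bounded $u$.

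Let $(r,k)$ be either $(t,\mu_0)$ or $(\sigma,\kappa)$, and define $u$ by $e^{-u}=\sqrt{r/T}$. Variation of constants gives
\[
\sqrt T\,\xi_u=\sqrt r\,\xi_0+\sqrt{T-r}\,Z+\sqrt T\int_0^ue^{w-u}\nabla U(\xi_w)\dd w,
\]
with $Z$ standard gaussian and independent of $\xi_0$. The last term is $\approx a(\sqrt T-\sqrt r)F(\xi_0)$. Therefore
\[
\sqrt r\,\xi_0+\sqrt{T-r}\,Z+kF(\xi_0)\approx\sqrt T\,\xi_u+(k+a\sqrt r-a\sqrt T)F(\xi_u),
\]
and so $\nu(r,k)\approx\nu(T,k+a\sqrt r-a\sqrt T)$. The two values of $k+a\sqrt r$ are $\mu_0+a\sqrt t$ and $\mu_0+a\sqrt\tau$, which differ by $O(\delta)$. Together with \eqref{e:lawX}, this proves that
\begin{equation}\label{e:samelaw}
\operatorname{law}(X_T)\approx\nu(\sigma,\kappa).
\end{equation}

\medskip
\emph{Step 4: a cheaper drift.} Put $c=\sigma/t$ and $Y_r=\sqrt c\,X_{r/c}$ for $0\le r\le\sigma$. Then $Y_\sigma=\sqrt\sigma\,\xi$, and $Y$ is the Brownian motion $\sqrt c\,B_{r/c}$ with added drift $\alpha_r=c^{-1/2}n(r/c)v_{r/c}$. By \eqref{e:small},
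\[
\E\int_0^\sigma|\alpha_r|^2\dd r=\int_0^tn^2g=O(\delta G).
\]
Continue $Y$ on $[\sigma,T]$ with independent Brownian increments and the drift $\alpha_r=\kappa\,n(r)F(\xi)/\int_\sigma^Tn$. Then $Y_T$ has law $\nu(\sigma,\kappa)$, and \eqref{e:control} gives
\begin{equation}\label{e:valueY}
\Phi(0,0)\ge\E\Phi(T,Y_T)-\frac{\kappa^2}{2\mu_1}G-C\delta G.
\end{equation}

Since $n$ is constant on $[T,1)$, the function $n(T)\Phi(T,x)+|x|^2/(2(1-T))$ is the logarithm of the Laplace transform of a positive measure. It is therefore convex, which yields
\[
\Phi(T,y)\ge\Phi(T,x)+\nabla\Phi(T,x)\cdot(y-x)-C|y-x|^2.
\]
Integrate this against an optimal coupling of the laws in \eqref{e:samelaw}. As $\E|\nabla\Phi(T,X_T)|^2=G$, the Cauchy--Schwarz inequality gives
\[
\E\Phi(T,Y_T)\ge\E\Phi(T,X_T)-C\sqrt\delta\,G.
\]
Comparing \eqref{e:valueX} with \eqref{e:valueY} and dividing by $G$, we find that $\mu_0-\kappa^2/\mu_1\le C\sqrt\delta$. For small $\delta$ this contradicts \eqref{e:gain}.
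\end{proof}

\begin{proof}[Proof of Proposition \ref{p:cross}]
Fix $\delta$ as in Lemma \ref{l:spread} and its proof. Let $\eta$ be the piecewise linear function which takes the values $-1,-1,\delta^2,-1,-1,0$ at the nodes $0,\tau-\delta,\tau,\tau+\delta,T,1$. Put $\zeta=-\varepsilon\eta'$, with $\varepsilon>0$ so small that $\|\zeta\|_{BV}\le\delta$. Then $m\pm\zeta>0$, and the tail $\varepsilon\eta$ of $\zeta$ is positive at $\tau$.

For $|\theta|\le1$, let $g$ be associated with $n=m+\theta\zeta$. Lemmas \ref{l:derivative} and \ref{l:spread} give
\[
\frac2\varepsilon\,\frac{\mathrm{d}}{\mathrm{d}\theta}\N_{m+\theta\zeta}(\phi)\le-g(\tau-\delta)-\big(g(T)-g(\tau+\delta)\big)+\delta^2g(T)\le0.
\]
Thus $\theta\mapsto\N_{m+\theta\zeta}(\phi)$ is nonincreasing on $[-1,1]$ for every $\phi$ and $d$.
\end{proof}

Step 3 is related in spirit to the work of Eldan, Lehec and Shenfeld \cite{ELS}, where a nearly constant F\"ollmer drift is shown to produce an approximate mixture of gaussians. Here we need only approximate invariance under a bounded amount of noise, which reversibility provides with no dependence on the dimension.

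\section{Proofs of the main results}\label{section:proofs}

\subsection{Rare events}
For the necessary conditions we take $d=1$ and use nonnegative Lipschitz functions $\phi$. For such $\phi$, the function $\Phi$ in \eqref{e:recursion} is continuous, nonnegative and uniformly Lipschitz in $x$. Equation \eqref{e:pde} still holds for $t<1$, and so does \eqref{e:control}. An inequality $\N_m\le\N_n$ extends to these $\phi$ by truncation, mollification and dominated convergence.

Our test functions vanish except on a distant half-line. They were suggested by the generalised random energy model, whose free energy is also governed by a convex hull; see \cite{BK}.

\begin{lemma}\label{l:rare}
Let $m$ be a step function with tail $M$, and let $a>0$. For $R\ge1$, let $\phi_R\ge0$ be Lipschitz on $\R$, with associated function $\Phi_R$.
\begin{enumerate}
\item[(i)] Suppose $0<\tau<1$ and $z<a\sqrt\tau$. If $\Phi_R(\tau,x)\ge1$ for all $x\ge Rz$ and all large $R$, then
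\[
\liminf_{R\to\infty}R^{-2}\log\N_m(\phi_R)>-a^2/2.
\]
\item[(ii)] Suppose $m>0$, and let $\beta:[0,1]\to(0,\infty)$ be continuous and nondecreasing, with $\beta(t)\ge a\sqrt t$. Suppose $\phi_R=0$ on $(-\infty,R\beta(1)]$, and that for each $R$ and each $t<1$ there is an affine function $A$, of slope $\lambda$, such that
\[
\phi_R\le A_+\qquad\text{and}\qquad A(R\beta(t))+\tfrac12\lambda^2M(t)\le0.
\]
Then $\limsup_{R\to\infty}R^{-2}\log\N_m(\phi_R)\le-a^2/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $c>\|m\|_\infty$. By \eqref{e:pde}, both processes $\exp(\pm c\,\Phi_R(t,B_t))$ have nonnegative drift. They are dominated by $\exp(C_R(1+\max_t|B_t|))$, so they are submartingales on $[0,1]$.

For (i) we may assume $z>0$. Since $\Phi_R\ge0$,
\[
1-c\,\N_m(\phi_R)\le\E e^{-c\,\Phi_R(\tau,B_\tau)}\le1-(1-e^{-c})\Prob(B_\tau\ge Rz).
\]
The lower limit is therefore at least $-z^2/(2\tau)>-a^2/2$.

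For (ii), use the bounds $e^{py_+}\le1+e^{py}\le2e^{py_+}$, valid for $p>0$, at each stage of \eqref{e:recursion}. They show that $\phi_R\le A_+$ implies
\[
\Phi_R(t,x)\le C+\big(A(x)+\tfrac12\lambda^2M(t)\big)_+,\qquad C=\sum_j\frac{\log2}{p_j}.
\]
Hence $\Phi_R(t,R\beta(t))\le C$ for all $t\in[0,1]$. Let $H$ be the event that $B$ meets the curve $R\beta$ during $[0,1]$. Off $H$ we have $\phi_R(B_1)=0$. Stopping at the first meeting time gives
\[
1+c\,\N_m(\phi_R)\le e^{c\,\Phi_R(0,0)}\le1+e^{cC}\Prob(H).
\]
Given $0<\varepsilon<1$, choose a partition $(t_i)$ of $[0,1]$ with $\beta(t_{i-1})\ge(1-\varepsilon)\beta(t_i)$ for all $i$. By the reflection principle,
\[
\Prob(H)\le\sum_i\Prob\Big(\max_{t\le t_i}B_t\ge(1-\varepsilon)Ra\sqrt{t_i}\Big)\le C_\varepsilon e^{-(1-\varepsilon)^2R^2a^2/2}.
\]
Let $R\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:norm}}
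In part (i), sufficiency is contained in Proposition \ref{p:generate}. For necessity, suppose $Wf\le Vf$ for all $f$ in dimension one. By Jensen's inequality we may add $\varepsilon>0$ to every $q_j$ and let $\varepsilon\to0$ at the end, so we assume $q_1>0$.

If \eqref{e:tail} fails, then $M_W(\tau)>M_V(\tau)$ for some $\tau\in(0,1)$. Set
\[
a=m_V(\tau)\sqrt\tau,\qquad h=a\sqrt\tau+\tfrac12M_V(\tau),\qquad\beta=h-\tfrac12M_V,
\]
and $\phi_R=A_+$, where $A(x)=R(x-Rh)$. Because $m_V$ is positive and nondecreasing, we have $\beta(0)\ge\frac12\tau m_V(\tau)>0$ and
\[
\beta(t)-a\sqrt t=\frac12\int_\tau^t\Big(m_V(r)-\frac a{\sqrt r}\Big)\dd r\ge0.
\]
Also $\beta(1)=h$ and $A(R\beta(t))+\frac12R^2M_V(t)=0$. So Lemma \ref{l:rare}(ii) applies to $m_V$.

For $m_W$, the inequality $\phi_R\ge A$ gives $\Phi_R(\tau,x)\ge A(x)+\frac12R^2M_W(\tau)$, whatever the signs of the exponents. Thus Lemma \ref{l:rare}(i) applies with any $z$ such that $h-\frac12M_W(\tau)<z<a\sqrt\tau$. It follows that $\N_{m_W}(\phi_R)>\N_{m_V}(\phi_R)$ for large $R$, a contradiction. This proves (i).

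Corollary \ref{c:norm} is the case $V=N_q^\infty$. There $M_W-M_V$ is affine between the points $\tau_j$, so it suffices to check \eqref{e:tail} at those points.

For part (ii), first observe that if a positive step function with tail $M$ jumps down at $\tau_*$, then every $\tau\ne\tau_*$ sufficiently close to $\tau_*$ is hidden. Indeed, the slope of $x\mapsto\sqrt{M(x^2)}$ jumps up at $\sqrt{\tau_*}$, so the graph near that point lies strictly below a chord.

If the hypothesis of (i) fails, then either $q_j>q_{j+1}\ge0$ for some $j$, or some $q_j$ is negative. By localisation \eqref{e:local}, it is enough to treat the following two profiles $m$.

\emph{Case 1: $m=q$ on $[0,\frac13)$ and $m=c$ on $[\frac13,1)$, where $q>c\ge0$.} Let $n$ take the values $q$, $(q+c)/2$ and $(3c-q)/2$ on the successive thirds of $[0,1)$. Its tail is at most that of $m$, with equality on $[0,\frac13]$. Hence $\N_n\le\N_m$. The restriction of $n$ to $[0,\frac23)$ is positive and jumps down at $\frac13$. Apply Proposition \ref{p:cross} to this restriction, at a hidden point just before the jump, and use \eqref{e:local}. We obtain a step function $n_1$ with $\N_{n_1}\le\N_n\le\N_m$ whose tail exceeds that of $m$ at some $\tau<\frac13$.

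\emph{Case 2: $m\equiv-c$, where $c>0$.} Let $n=2c$ on $[0,\frac12)$ and $n=c$ on $[\frac12,1)$, and choose a hidden point $\tau>\frac12$. Jensen's inequality and Proposition \ref{p:cross} give
\[
\N_c\le\N_n\le\N_{n-\zeta},\qquad\int_\tau^1(n-\zeta)<c(1-\tau).
\]
Replacing $\phi$ by $-\phi$ yields $\N_{\zeta-n}\le\N_{-c}$, and the tail of $\zeta-n$ exceeds that of $m$ at $\tau$. \qed

\subsection{Proof of Theorem \ref{t:hull}}
Let $a,b>0$ and $h>\max_t(a\sqrt t+b\sqrt{M_V(t)})$. We claim that
\begin{equation}\label{e:support}
a\sqrt\tau+b\sqrt{M_W(\tau)}\le h\qquad\text{for all }\tau\in(0,1).
\end{equation}
By continuity and symmetry, the claim shows that the support function of $S_W$ is at most that of $S_V$, which is (i).

Put $\beta=h-b\sqrt{M_V}$ and $\phi_R(x)=\frac12R^2b^2\min\{1,(x-Rh)_+\}$. For $t<1$, the affine function
\[
A(x)=\tfrac12R^2b^2+\lambda(x-Rh),\qquad\lambda=Rb/\sqrt{M_V(t)},
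\]
satisfies $\phi_R\le A_+$ and $A(R\beta(t))+\frac12\lambda^2M_V(t)=0$. So Lemma \ref{l:rare}(ii) applies to $m_V$.

Suppose \eqref{e:support} fails at $\tau$. Choose $z<a\sqrt\tau$ and $0<b_1<b$ with $z+b_1\sqrt{M_W(\tau)}>h$. Use \eqref{e:control} for $m_W$ on $[\tau,1]$, with the deterministic drift $\alpha_u=Rb_1m_W(u)/\sqrt{M_W(\tau)}$. Its total displacement is $Rb_1\sqrt{M_W(\tau)}$ and its cost is $\frac12R^2b_1^2$. Hence, uniformly for $x\ge Rz$,
\[
\Phi_R(\tau,x)\ge\tfrac12R^2\big(b^2-b_1^2-o(1)\big)\qquad(R\to\infty).
\]
Thus Lemma \ref{l:rare}(i) applies to $m_W$, which contradicts $W\le V$. This proves (i).

For (ii), suppose $W\le V$ has positive exponents and $M_W(\tau)>M_V(\tau)$. Then $(\sqrt\tau,\sqrt{M_V(\tau)})$ is interior to $S_W$, and hence to $\conv S_V$ by (i). The converse is Proposition \ref{p:cross}. \qed

\section{Further remarks}\label{section:further}

Inequality \eqref{e:example} comes from a monotone quantity in which two flows run at different speeds. Functionals of this kind are familiar from activator--inhibitor systems; see \cite{LCQ}. Let $u=P_tf$ and $w=P_{2t}[f^2]$. Integration by parts gives
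\[
\frac{\mathrm{d}}{\mathrm{d}t}\int\frac{u^4}{w^2}\dd\gamma=4\int\Big(\frac{u^3}{w^2}Lu-\frac{u^4}{w^3}Lw\Big)\dd\gamma=-12\int\frac{u^4}{w^2}\Big|\frac{\nabla u}u-\frac{\nabla w}w\Big|^2\dd\gamma\le0.
\]
The integral equals $1$ at $t=0$, so $\|uw^{-1/2}\|_{L^4(\gamma)}\le1$. H\"older's inequality with $\frac27=\frac14+\frac1{28}$ now gives \eqref{e:example}. The words involved are $W=N_{7/2}^\infty N_1^s$ and $V=N_{28}^\infty N_2^{2s}$, and
\[
M_W(e^{-4s})-M_V(e^{-4s})=(1-e^{-2s})\big(\tfrac32e^{-2s}-1\big).
\]
So \eqref{e:tail} fails whenever $e^{2s}<3/2$.

Theorem \ref{t:main}(i) covers the usual discrete order parameters of spin glass theory. Let $m$ and $n$ be the distribution functions of finitely supported probability measures $\mu$ and $\nu$ on $[0,1]$. The tail of $m$ is $1-\tau-\int(x-\tau)_+\dd\mu(x)$. Hence $\N_m(\phi)\le\N_n(\phi)$ for every terminal condition $\phi\in C_b^\infty(\R)$ if and only if $\mu$ dominates $\nu$ in the increasing convex order.

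Finally, in the situation of Theorem \ref{t:main}(ii) we do not have a criterion describing all words $W\le V$. The inclusion in Theorem \ref{t:hull}(i) is never such a criterion when $S_V$ is not convex. To see this, enlarge $M_V$ slightly near a hidden point, keeping the profile positive, so that $S_V\subsetneq S_W\subseteq\conv S_V$. For nonconstant $\phi\in C_b^\infty$ and $0<t<1$, the function $\Phi(t,\cdot)$ is bounded and nonconstant and $X_t$ has a positive density, so $g'(t)>0$. Lemma \ref{l:derivative} then gives $\N_{m_W}(\phi)>\N_{m_V}(\phi)$. For these $V$, the true condition therefore lies strictly between $S_W\subseteq S_V$ and $S_W\subseteq\conv S_V$. We also leave open whether Theorem \ref{t:hull}(ii) extends to all jump points of $m_V$.

\end{document}
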